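# Topology Inference from Patchwise Recordings: The Price of a Vanishing Gate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study graph learning over stochastic networks in which a known bounded gate $g$ scales the linear input of each node. The nodes are split into three patches, and each of a sequence of independent sessions records two patches. We determine, up to constant factors, the minimax number of samples needed to recover the digraph. The result covers stable networks with in-degrees at most $2d$ and comparable weights, gates with finitely many zeros that obey a doubling condition, and sub-Gaussian noise that may be dependent across nodes. Compared with full observation, the sample size is multiplied by the integral of $1/g^2$ near the zeros of $g$, truncated at distance $d^{-1/2}$. For $g=\tanh$ this factor is $\sqrt d$. The lower bound applies to every estimator, and a regularized generalized Granger estimator attains it. Thus the integrability condition of Santos, Matta and Sayed can be removed under full observation, but marks a true statistical limit under patchwise recording.

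## I. Introduction

Topology inference seeks the pattern of interactions behind the signals produced by a network. Santos, Matta and Sayed [1] studied this problem for the logistic-type dynamics

$$\boxed{\boldsymbol y_{i,k+1}=\sigma_i\Big(g_i(\boldsymbol y_{i,k})\sum_{j=1}^N a_{ij}h_j(\boldsymbol y_{j,k})+\boldsymbol x_{i,k+1}\Big)}\tag{1}$$

where $i$ indexes the nodes and $k$ indexes time. The terms have the following roles.

— $\boldsymbol y_{i,k}$ is the state of node $i$, and $\boldsymbol x_{i,k}$ is its noise. The noise vectors are i.i.d. over time, but their components need not be independent.

— The support of the matrix $A=[a_{ij}]$ is the digraph to be learned.

— $h_j$ is the response of a sender, and $\sigma_i$ is an invertible activation.

— $g_i$, which we call the *gate*, sets how receptive node $i$ is in its current state.

The generalized Granger estimator of [1] divides by the gate, and its consistency proof requires a bounded second moment for $1/g_i$. This excludes every gate with a simple zero, including the logistic factors $y$ and $1-y$. For such gates, [1] suggests modifying $1/g_i$ near its poles. The simulations there show that a milder modification gives less bias and larger fluctuations, which the authors describe as an uncertainty principle.

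We ask whether these two restrictions belong to the estimator or to the problem. When all nodes are recorded together, a small change to the estimator removes both. That change, however, loses a useful property: each statistic in [1] involves only *two* nodes. The original estimator can therefore be assembled from separate recordings that cover all pairs, as is done when a network is too large to record at once [2]–[6]. We show that in this setting no estimator avoids the two restrictions in the worst case.

## II. Main Results

To isolate the gate, we take $\sigma_i$ and $h_j$ to be the identity and $g_i=g$. The gate is bounded, has finitely many zeros, and has size $\gamma(s)$ at distance $s$ from them, for a doubling function $\gamma$. The noise is sub-Gaussian in the sense of Assumption 2, with an unknown joint law. The key quantity is

$$J(\delta)\triangleq\int_0^1\frac{ds}{\gamma(\max\{s,\delta\})^2}.\tag{2}$$

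The integrability condition of [1] is equivalent to $J(0)<\infty$.

Consider networks with absolute row sums at most $\rho<1$, in-degrees at most $2d$, and weights of order $\varepsilon\le\rho/d$. Split the nodes into three patches of at least $d$ nodes each. Theorem 1 compares independent sessions that record all nodes with independent sessions that record two patches. The minimax sample sizes for recovering the graph are

$$\boxed{n_{\rm full}\asymp\frac{\log N}{\varepsilon^2},\qquad n_{\rm patch}\asymp J(d^{-1/2})\,\frac{\log N}{\varepsilon^2}}\tag{3}$$

The main contribution is the lower bound on $n_{\rm patch}$. It allows adaptively chosen sessions of any length. It also holds when the noise on every two patches is known to be exactly white Gaussian.

Theorem 2 treats the weights. It proves the uncertainty principle of [1] as a bias–variance inequality for all patchwise estimators, in the regime of weak coupling. It also shows that, for a fixed number of nodes, the weights can be estimated uniformly at rate $n^{-1/2}$ if and only if $J(0)<\infty$.

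Finally, Proposition 2 treats a gate that vanishes on a short interval. There the price of patchwise recording is at least exponential in $\sqrt d$.

## III. Related Work

### A. Learning Networks from Separate Recordings

Sequential probing of patches was proposed for linear diffusion networks in [2]. In neuroscience, related schemes are known as shotgun sampling [3] and stitching [4]. Recent work assembles cross-spectra to estimate directed interactions [5], and gives coverage conditions and a pooled-covariance estimator for neural circuits [6]. Graph quilting treats Gaussian [7] and nonparanormal [8] graphical models in which some pairs are never recorded together.

These works focus on which pairs must be covered and on how to merge the resulting statistics. In our setting every pair is covered, and the loss comes from the gate. We know of no earlier lower bound of this kind.

### B. Estimation with Missing Blocks

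Risebrow and Berrett [9] give minimax bounds for linear regression with blockwise-missing covariates. Berrett [10] characterizes efficient estimation of a mean functional when a complete sample is supplemented by incomplete ones. His answer depends on how well the integrand is approximated by sums of functions of the observed blocks.

The obstruction here is related: least squares for (1) uses the three-node moments $\mathbb E[g(\boldsymbol y_i)^2\boldsymbol y_j\boldsymbol y_l]$, some of which no session reveals. Our lower bound must also control everything else that a trajectory could reveal.

### C. Inverse Weighting

Slow rates caused by small denominators are familiar from inverse probability weighting. Khan and Tamer [11] connect them to infinite efficiency bounds, and Ma and Wang [12] analyze trimming. Here the inverse weight is avoidable with complete data. The recording scheme forces it, and the in-degree sets the trimming level.

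The Hellinger argument that converts our divergence bound into a bias–variance inequality follows Derumigny and Schmidt-Hieber [13]. The estimator and the idea of regularizing it are from [1].

**Notation.** Boldface marks the state and noise processes. The $i$-th row of $A$, written as a column, is $a_i$, and its support is $\mathcal N_i$. We write $\|A\|_\infty$ for the largest absolute row sum, $[\cdot]_{\mathcal T}$ for restriction to an index set, and $\mathsf e_j$ for the $j$-th basis vector. The sub-Gaussian norm is $\|\cdot\|_{\rm sg}$ and the standard normal density is $\phi$. Positive constants $c,C$ may change between occurrences. They depend only on the gate and on $\rho$ and $K$ below, as do the constants in $\asymp$.

## IV. Nonlinear Model and Recording Scheme

Fix $\rho\in(0,1)$ and $K\ge8$, and let $N\ge4$. With $g$ acting entrywise, the model is

$$\boxed{\boldsymbol y_{k+1}=g(\boldsymbol y_k)\odot A\boldsymbol y_k+\boldsymbol x_{k+1},\qquad\|A\|_\infty\le\rho}\tag{4}$$

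**Assumption 1 (Gate).** The function $g:\mathbb R\to[-1,1]$ is continuous and has a finite nonempty zero set $\mathcal Z$. Let $\Delta(y)$ be the distance from $y$ to $\mathcal Z$. There are constants $L\ge1$, $\alpha\ge0$ and a nondecreasing function $\gamma:[0,\infty)\to[0,1]$, equal to one on $[1,\infty)$, such that

$$\frac{\gamma(\Delta(y))}{L}\le|g(y)|\le\gamma(\Delta(y)),\qquad\gamma(\lambda s)\le L\lambda^\alpha\gamma(s)\quad(\lambda\ge1,\ s>0).\tag{5}$$

From (2) and (5) we obtain

$$J(\delta)\ge\max\{1,\delta\gamma(\delta)^{-2}\}\quad(0<\delta\le1),\qquad J(\delta)\le L^2(s/\delta)^{2\alpha}J(s)\quad(s\ge\delta>0).\tag{6}$$

**Assumption 2 (Noise).** The vectors $\boldsymbol x_k$ are i.i.d. with zero mean, a positive density, and covariance at least $I/K$. For every unit vector $v$, node $i$, and interval $\mathcal I\subseteq\mathbb R$,

$$\mathbb E\big[e^{(v^\top\boldsymbol x)^2/K}\,\mathbb I(\boldsymbol x_i\in\mathcal I)\big]\le K\min\{1,|\mathcal I|\}.\tag{7}$$

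Condition (7) is a sub-Gaussian bound, localized to the event that one coordinate lies in a given interval. White Gaussian noise satisfies it.

The drift in (4) is continuous and has sup-norm at most $\rho\|y\|_\infty$. Hence the chain has a unique invariant law and converges to it in total variation [1, Appendix C]. That step of [1] does not involve $1/g$.

For (4), the integrability condition of [1] says that $\mathbb E[g(\boldsymbol x_i+s)^{-2}]$ is bounded in $s$ for each $i$. If $J(0)<\infty$, this holds because the marginal densities are bounded. Conversely, integrating over $s$ shows that the condition implies $J(0)<\infty$.

**Recordings.** The nodes are partitioned into nonempty patches $\mathcal P_1,\mathcal P_2,\mathcal P_3$. A *session* of length $T$ returns $T$ consecutive states of an independent stationary copy of (4), restricted to two patches. It costs $T$ samples.

A strategy with budget $n$ spends at most $n$ samples. It may choose the patches and length of each session using earlier sessions and its own randomness. It knows $g$ and the parameters of the class under study, but neither $A$ nor the noise law. Under *full observation*, sessions return all nodes.

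## V. Regularized Generalized Granger Estimator

For $\delta\in(0,1]$, let $\omega_\delta(y)=1/g(y)$ if $\Delta(y)>\delta$, and $\omega_\delta(y)=0$ otherwise.

For each of the three session types, run $m$ sessions of length one and $m$ of length two, at a total cost of $9m$. Assign to each unordered pair of patches, equal or distinct, one type that records both. Writing $\boldsymbol y,\boldsymbol y'$ for consecutive states, define

$$[\widehat F_0]_{ij}=\text{average of }\boldsymbol y_i\boldsymbol y_j,\qquad[\widehat F_1]_{ij}=\text{average of }\omega_\delta(\boldsymbol y_i)\,\boldsymbol y'_i\,\boldsymbol y_j.$$

Both averages use the type assigned to the patches of $i$ and $j$. The first uses the sessions of length one, and the second those of length two.

Let $\widehat f_i$ be the $i$-th row of $\widehat F_1$, written as a column. For a set $\mathcal T$ of candidate neighbors, put

$$\boxed{\widehat a_i^{\,\mathcal T}=\big([\widehat F_0]_{\mathcal T}\big)^{-1}[\widehat f_i]_{\mathcal T}}\tag{8}$$

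When $\mathcal T$ contains all nodes, this is the regularized estimator $\widehat F_1\widehat F_0^{-1}$ of [1], with averages taken over sessions.

**Proposition 1 (Bias and fluctuation).** *Let Assumptions 1 and 2 hold, and suppose that every row of $A$ has Euclidean norm at most $r\in(0,1]$. Fix a node $i$ and a set $\mathcal T\supseteq\mathcal N_i$ with $|\mathcal T|r^2\le K$. If $m\ge C(|\mathcal T|^2+\delta^{-1})\log N$, then with probability at least $1-N^{-3}$,*

$$\big\|\widehat a_i^{\,\mathcal T}-[a_i]_{\mathcal T}\big\|_\infty\le C\left(r\delta+\sqrt{\frac{J(\delta)\log N}{m}}\right).\tag{9}$$

*Proof:* See Appendix A. ∎

The term $r\delta$ arises because samples with a nearly closed gate are dropped from $\widehat F_1$ but kept in $\widehat F_0$. Under full observation they can be dropped from both. A session that does not record node $i$ cannot tell which samples to drop.

## VI. Limits of Graph Learning

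### A. Recovering the Graph

Let $\mathcal A(d,\varepsilon)$ be the set of matrices with $\|A\|_\infty\le\rho$ whose rows have at most $2d$ nonzero entries, each of magnitude in $[\varepsilon/2,\varepsilon]$.

Define $n_{\rm patch}$ as the least budget with which some strategy recovers the support of $A$ with probability at least $3/4$, for every $A\in\mathcal A(d,\varepsilon)$ and every noise law satisfying Assumption 2. Define $n_{\rm full}$ in the same way under full observation.

**Theorem 1 (Sample complexity).** *Let Assumption 1 hold. Let $d\ge25$ be an integer, let $0<\varepsilon\le\rho/d$, and suppose that each patch has at least $d$ nodes. Then*

$$n_{\rm full}\asymp\varepsilon^{-2}\log N,\qquad n_{\rm patch}\asymp J(d^{-1/2})\,\varepsilon^{-2}\log N.$$

*The lower bounds remain valid if $A$ is nonnegative and the noise restricted to any two patches is standard Gaussian.*

*Proof:* Appendix B gives the upper bounds. Appendices C and D give the lower bounds. ∎

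The scale $d^{-1/2}$ can be read from (9). Rows have norm of order $\varepsilon\sqrt d$, so the bias falls below the edge weight when $\delta$ is a small multiple of $d^{-1/2}$.

The lower bound uses a star. Its hub lies in $\mathcal P_1$, with $d$ known neighbors in $\mathcal P_3$ and one unknown neighbor $u\in\mathcal P_2$. Suppose that $u$ has correlation $-1/d$ with each known neighbor. The total input of the hub is then independent of $u$, so the edge is invisible in sessions that record $\mathcal P_1\cup\mathcal P_2$.

That correlation would expose $u$ in sessions that record $\mathcal P_2\cup\mathcal P_3$. We cancel it with an opposite correlation, concentrated at the moments when the gate of the hub is nearly closed. The noise density stays positive if these moments have probability of order $d^{-1/2}$. All information about $u$ must then pass through a nearly closed gate.

### B. Estimating the Weights

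**Theorem 2 (Uncertainty principle).** *Let Assumption 1 hold, and consider patchwise strategies with budget $n$.*

*(a) Let $0<r\le\delta\le\min\{\rho,1/5\}$. For an estimator of $A$, let $\mathsf{bias}$ and $\mathsf{std}$ be its worst absolute bias and worst standard deviation. Both are taken over all entries, all systems (4) with Euclidean row norms at most $r$, and all noise laws satisfying Assumption 2. Then*

$$\boxed{\mathsf{bias}\le\frac{r\delta}{8}\quad\Longrightarrow\quad\mathsf{std}\ge c\sqrt{\frac{J(\delta)}{n}}-r\delta}\tag{10}$$

*(b) Fix $N\ge4$ and the patches. Then $J(0)<\infty$ if and only if there are estimators and a constant $M$ such that, for all large $n$,*

$$\mathbb P\Big[\max_{i,j}|\widehat a_{ij}-a_{ij}|\le M/\sqrt n\Big]\ge3/4$$

*for every system (4) satisfying Assumption 2.*

*Proof:* See Appendix D. ∎

For fixed $N$, the two scales in (10) are those attained in (9).

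## VII. Illustrative Examples

Let $|g(y)|$ be comparable to $\min\{|y|,1\}^\beta$, and take $\varepsilon=\rho/d$. This is the weight scale of the uniform averaging rule used in [1]. Theorem 1 gives the following orders.

| Order of the zero | $n_{\rm full}$ | $n_{\rm patch}$ |
|---|---|---|
| $0<\beta<1/2$ | $d^2\log N$ | $d^2\log N$ |
| $\beta=1/2$ | $d^2\log N$ | $d^2\log d\,\log N$ |
| $\beta>1/2$ | $d^2\log N$ | $d^{\beta+3/2}\log N$ |

The gates in the two main experiments of [1] have zeros of order $0.3$ and $0.4$. The gate for which that estimator broke down has a simple zero. For a bounded gate with a simple zero, such as $\tanh$, the patchwise cost is $d^{5/2}\log N$.

A dead zone is more expensive than a zero of any finite order.

**Proposition 2 (Dead zone).** *Let $g(y)=\min\{1,\max\{|y|-\eta,0\}\}$, where $\eta>0$ is sufficiently small in terms of $K$ and $\rho$. For $d$, $\varepsilon$ and patches as in Theorem 1,*

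$$n_{\rm full}\le C\varepsilon^{-2}\log N,\qquad n_{\rm patch}\ge c\,e^{c\sqrt d}\,\varepsilon^{-2}\log N.$$

*Proof:* See Appendices B and D. ∎

## VIII. Beyond the Theoretical Results

### A. Other Response Functions

In our hard instances only the hub receives input, and it sends none. Let $h$ be an odd homeomorphism of $\mathbb R$, such as the response $\operatorname{sign}(y)|y|^{0.7}$ in [1]. Give each node other than the hub the noise $h^{-1}(\boldsymbol x_j)$. The path of the hub is unchanged, and the data are transformed bijectively. The lower bounds therefore carry over to this response, with the transformed noise laws.

### B. Scope of the Bounds

The patchwise lower bound uses noise dependence among all three patches, as [1] permits, and it uses nodes without in-neighbors. We make no claim for fully independent noise or for typical random graphs. It also uses independent sessions, so it does not cover sensors that move between two consecutive time steps.

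The upper bound uses many short sessions. For $N\le Kd/2$ it needs only a matrix inversion and a threshold. For sparser graphs we search over supports and make no claim of computational efficiency. When $J(0)=\infty$, Theorem 2(b) excludes the rate $n^{-1/2}$ but does not identify the optimal rate.

## Appendix A: Proof of Proposition 1

Let $\boldsymbol y$ be stationary and set $F_0=\mathbb E[\boldsymbol y\boldsymbol y^\top]$. Call a vector $v$ *admissible* if $\|v\|_2\le1$ and $r\|v\|_1\le\sqrt K$. The following vectors are admissible, together with their restrictions to patches: basis vectors, unit vectors supported on $\mathcal T$, and $a_i/r$.

**Lemma 1.** *For any continuous gate with $|g|\le1$, we have $F_0\succeq I/K$. For every admissible $v$, node $i$, and interval $\mathcal I$,*

$$\mathbb E\big[e^{(v^\top\boldsymbol y)^2/C}\,\mathbb I(\boldsymbol y_i\in\mathcal I)\big]\le C\min\{1,|\mathcal I|\},\tag{11}$$

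*where $C$ depends only on $K$ and $\rho$.*

*Proof:* By (7), $\|v^\top\boldsymbol x\|_{\rm sg}\le C\|v\|_2$. Start the chain at zero and let $M_k=\max_j\|a_j^\top\boldsymbol y_k\|_{\rm sg}$. Since $|g|\le1$, equation (4) gives $M_{k+1}\le\rho M_k+Cr$. Hence $M_k\le Cr/(1-\rho)$. Convergence in law and Fatou's lemma extend this bound to the stationary state.

Write $\boldsymbol y=\boldsymbol D+\boldsymbol x$, where the drift $\boldsymbol D$ is independent of $\boldsymbol x$. This gives $F_0\succeq I/K$. The preceding bound gives $\|v^\top\boldsymbol D\|_{\rm sg}\le Cr\|v\|_1\le C$.

Finally, use $(v^\top\boldsymbol y)^2\le2(v^\top\boldsymbol D)^2+2(v^\top\boldsymbol x)^2$, condition on $\boldsymbol D$, and apply (7) to the interval $\mathcal I-\boldsymbol D_i$. ∎

We use Bernstein's inequality [14, Theorem 2.10] with $\Lambda=7\log N$. If $\mathbb E|W|^k\le\frac12k!\,s^2b^{k-2}$ for all integers $k\ge2$, then the average of $m$ independent copies of $W$ is within $s\sqrt{2\Lambda/m}+b\Lambda/m$ of its mean, except with probability $2e^{-\Lambda}$.

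*Step 1: The zero-lag matrix.* Each entry of $\widehat F_0-F_0$ is a centered average of products of two variables of bounded sub-Gaussian norm. Each entry of $(\widehat F_0-F_0)a_i/r$ is a sum of three such averages, one per patch. Thus, except with probability $(2N^2+6N)N^{-7}$,

$$\max_{j,l}\big|[\widehat F_0-F_0]_{jl}\big|\le C\sqrt{\frac{\log N}m},\qquad\|(\widehat F_0-F_0)a_i\|_\infty\le Cr\sqrt{\frac{\log N}m}.\tag{12}$$

The condition on $m$ then gives $[\widehat F_0]_{\mathcal T}\succeq I/(2K)$.

*Step 2: The bias.* The fresh noise has zero mean, so

$$\mathbb E\widehat f_i=F_0a_i-\mathsf b,\qquad\mathsf b=\mathbb E\big[\mathbb I(\Delta(\boldsymbol y_i)\le\delta)\,(a_i^\top\boldsymbol y)\,\boldsymbol y\big].$$

The set $\{\Delta\le\delta\}$ is a union of $|\mathcal Z|$ intervals of length $2\delta$. Apply (11) to $a_i/r$ and to a unit vector supported on $\mathcal T$. The Cauchy–Schwarz inequality yields $\|[\mathsf b]_{\mathcal T}\|_2\le Cr\delta$.

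*Step 3: The fluctuation.* Let $v$ be admissible, and set $V=\boldsymbol y_i'\,v^\top\boldsymbol y$ and $W=\omega_\delta(\boldsymbol y_i)V$. With $\boldsymbol x'$ denoting the fresh noise,

$$|V|\le(v^\top\boldsymbol y)^2+\tfrac12(a_i^\top\boldsymbol y)^2+\tfrac12(\boldsymbol x_i')^2.$$

Use convexity of the exponential, (11), and the independence of $\boldsymbol x'$ from $\boldsymbol y$. They show that the measure $\mathcal I\mapsto\mathbb E[e^{|V|/C}\mathbb I(\boldsymbol y_i\in\mathcal I)]$ has mass and Lebesgue density at most $C$. By (5), the integral of $\omega_\delta^2$ against this measure is at most $CJ(\delta)$. Since $|\omega_\delta|\le L/\gamma(\delta)$,

$$\mathbb E|W|^k\le C^kk!\,J(\delta)\,\gamma(\delta)^{-(k-2)}\qquad(k\ge2).$$

By (6) and $m\ge C\delta^{-1}\log N$, the second term in Bernstein's bound is at most a constant times the first. Now fix a unit vector $v$ supported on $\mathcal T$ and split it over the three patches. Except with probability $6N^{-7}$,

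$$|v^\top(\widehat f_i-\mathbb E\widehat f_i)|\le C\sqrt{J(\delta)\log N/m}.\tag{13}$$

*Step 4: Conclusion.* We have

$$\widehat a_i^{\,\mathcal T}-[a_i]_{\mathcal T}=\big([\widehat F_0]_{\mathcal T}\big)^{-1}\Big[(\widehat f_i-\mathbb E\widehat f_i)-\mathsf b-(\widehat F_0-F_0)a_i\Big]_{\mathcal T}.$$

Condition on $\widehat F_0$, which is independent of $\widehat f_i$. Under (12), every row of the inverse has Euclidean norm at most $2K$. Applying (13) to each row bounds the first term. Step 2 bounds the second, and (12) with $|\mathcal T|r^2\le K$ bounds the third. The total failure probability is at most $(2N^2+12N)N^{-7}\le N^{-3}$. ∎

## Appendix B: Upper Bounds in Theorem 1 and Proposition 2

*Patchwise recording.* Take

$$r=\varepsilon\sqrt{2d},\qquad\delta=c_1d^{-1/2},\qquad m=\big\lceil C_1J(d^{-1/2})\,\varepsilon^{-2}\log N\big\rceil.$$

Then $4dr^2\le8\le K$ and $\varepsilon^{-2}\ge d^2$. Given $c_2\in(0,1/4)$, choose $c_1$ small and then $C_1$ large. By (6), Proposition 1 applies whenever $\mathcal T\supseteq\mathcal N_i$ and $|\mathcal T|\le Kd/2$, and its error bound is at most $c_2\varepsilon$. If $N\le Kd/2$, we take $\mathcal T$ to be all nodes and threshold at $\varepsilon/4$.

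For general $N$, set $\mu=1/(2K)$. Estimate $\mathcal N_i$ by the support of a minimizer of

$$\Phi(v)+\frac{\mu\varepsilon^2}{32}\,|\operatorname{supp}v|,\qquad\Phi(v)=v^\top\widehat F_0v-2\widehat f_i^{\,\top}v,\tag{14}$$

over vectors with at most $2d$ nonzero entries.

With probability at least $1-N(N+1)N^{-3}\ge3/4$, the bounds (9) and (12) hold for all $i$ and all sets $\mathcal N_i$ and $\mathcal N_i\cup\{j\}$. On this event, the diagonal of $\widehat F_0$ is bounded by $C$. Every principal submatrix of order at most $4d$ has least eigenvalue at least $\mu$.

Let $\widetilde a$ be $\widehat a_i^{\,\mathcal N_i}$ padded with zeros. Its entries on $\mathcal N_i$ have magnitude at least $\varepsilon/4$, and the residual $p=\widehat f_i-\widehat F_0\widetilde a$ vanishes there. For $j\notin\mathcal N_i$, block elimination shows that $p_j$ is the $j$-th entry of $\widehat a_i^{\,\mathcal N_i\cup\{j\}}$ times a Schur complement in $(0,[\widehat F_0]_{jj}]$. Hence $|p_j|\le Cc_2\varepsilon$.

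Suppose that a feasible $v$ misses $k_-$ neighbors and includes $k_+$ false ones. Then

$$\Phi(v)-\Phi(\widetilde a)\ge\mu\|v-\widetilde a\|_2^2-2p^\top(v-\widetilde a)\ge k_-\frac{\mu\varepsilon^2}{16}-k_+\frac{(Cc_2\varepsilon)^2}{\mu}.$$

The penalty changes by $(k_+-k_-)\mu\varepsilon^2/32$. For small $c_2$, the total change in (14) is positive unless $k_+=k_-=0$. Thus the support is recovered.

*Full observation.* For row $i$, replace $\widehat F_0$ by the average of $\mathbb I(\Delta(\boldsymbol y_i)>\delta)\boldsymbol y\boldsymbol y^\top$. Its mean $F_0^{(i)}$ satisfies $\mathbb E\widehat f_i=F_0^{(i)}a_i$, so the bias term disappears.

By Lemma 1, $v^\top F_0^{(i)}v\ge1/K-C\delta$ for unit vectors with at most $4d$ nonzero entries. Fix a constant $\delta$ for which this is at least $3/(4K)$. Steps 1, 3 and 4 of Appendix A and the argument for (14) now apply with constant $J(\delta)$. Therefore $n_{\rm full}\le C\varepsilon^{-2}\log N$.

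For the gate in Proposition 2, keep the samples with $|\boldsymbol y_i|>2\eta$ in both matrices. The weight is at most $1/\eta$, and the quadratic form is at least $1/K-C\eta$, where $C$ depends only on $K$ and $\rho$. The same argument applies for small $\eta$. ∎

## Appendix C: The Hard Instances

This appendix uses only that $g$ is continuous and $|g|\le1$.

Label the patches so that $\mathcal P_2$ is the largest, and let node $1\in\mathcal P_1$ be the hub. Fix $0<\delta\le1/5$, a weight $0<\theta\le\delta^2$, and a unit vector $\mathsf e$ supported on $\mathcal P_3$. In instance $u\in\mathcal P_2$, the only nonzero row of $A$ is

$$a_1=\theta\,(\mathsf e_u+\delta^{-1}\mathsf e).\tag{15}$$

We assume $\|a_1\|_1\le\rho$, which will hold in each application.

A *mask* is a measurable function $\psi(\xi,l)\ge0$ such that, for each $l\ge0$, we have $\int\psi(\xi,l)\phi(\xi)\,d\xi=1$ and

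$$\text{either}\quad\psi(\cdot,l)\equiv1\quad\text{or}\quad(e^l-1)\sup_\xi\psi(\xi,l)\le\tfrac12.\tag{16}$$

Let $\varphi$ be the centered Gaussian density of variance $\nu=\delta^{-2}-1$, and set

$$\ell=\log\frac{\varphi(t+w)}{\varphi(t+z)}=\frac{(z-w)(2t+z+w)}{2\nu}.$$

Draw four variables $(\xi,z,w,t)$ from

$$\boxed{f=\phi(\xi)\phi(z)\phi(w)\Big\{\varphi(t+z)+\psi(\xi,|\ell|)\big[\varphi(t+w)-\varphi(t+z)\big]\Big\}}\tag{17}$$

Define the noise by $\boldsymbol x_1=\xi$, $\boldsymbol x_u=z$ and $\mathsf e^\top\boldsymbol x=\delta t$. Its component orthogonal to these three directions is an independent standard Gaussian. The variable $w$ is auxiliary. The input to the hub is $\theta\tau$, where $\tau=t+z$.

**Lemma 2.** *The function $f$ is a positive probability density. The resulting noise is standard Gaussian on any two patches and satisfies Assumption 2.*

*Proof:* The expression in braces equals $\varphi(t+z)[1+\psi\cdot(e^\ell-1)]$. By (16),

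$$0<f\le\tfrac32f_z+f_w,\tag{18}$$

where $f_z=\phi(\xi)\phi(z)\phi(w)\varphi(t+z)$ and $f_w=\phi(\xi)\phi(z)\phi(w)\varphi(t+w)$. In particular, the integrals below converge absolutely.

— Integrating over $\xi$ leaves $\phi(z)\phi(w)\varphi(t+w)$. Thus $f$ has mass one, and $(z,\delta t)$ is standard Gaussian.

— The reflection $t\mapsto-t-z-w$ preserves $|\ell|$ and reverses the sign of the square bracket in (17). Integrating over $t$ therefore leaves $\phi(\xi)\phi(z)\phi(w)$, so $(\xi,z)$ is standard Gaussian.

— Swapping $z$ and $w$ has the same two properties. The square bracket therefore contributes nothing to the integral over $(z,w)$, so $(\xi,\delta t)$ is standard Gaussian.

This proves the claim about patches. In particular, $\boldsymbol x$ has zero mean and covariance $I$.

It remains to check (7). Under either $f_z$ or $f_w$, the noise would be centered Gaussian with unit variances and covariance at most $2I$. For such a vector and a unit $v$, regression on $\boldsymbol x_i$ gives $(v^\top\boldsymbol x)^2\le2(\boldsymbol x_i^2+\zeta^2)$, with $\zeta$ standard normal and independent of $\boldsymbol x_i$. Hence

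$$\mathbb E\big[e^{(v^\top\boldsymbol x)^2/8}\,\mathbb I(\boldsymbol x_i\in\mathcal I)\big]\le\sqrt2\int_{\mathcal I}e^{s^2/4}\phi(s)\,ds\le2\min\{1,|\mathcal I|\}.$$

By (18), the same expectation under $f$ is at most $5\min\{1,|\mathcal I|\}$. This implies (7), since $K\ge8$. ∎

**Lemma 3.** *Fix a patchwise strategy with budget $n$, and let $P_u$ be the law of its record in instance $u$. There is a law $Q$, not depending on $u$, such that $\mathrm{KL}(P_u\|Q)\le n\kappa$, where*

$$\kappa=\theta^2\,\mathbb E\big[g(\xi+D)^2\,\psi(\xi,|\ell|)^2\,R^2e^{2R/5}\big].\tag{19}$$

*In (19), the variables $\xi$, $D$ and $(\ell,R)$ are independent, $\xi$ is standard normal, and $R$ is chi-squared with two degrees of freedom. Moreover, $|\ell|\le\delta R$ and $\|D\|_{\rm sg}\le C\delta$.*

*Proof:* Every node other than the hub equals its own noise. By Lemma 2, sessions on $\mathcal P_2\cup\mathcal P_3$ consist of white Gaussian vectors. Sessions on $\mathcal P_1\cup\mathcal P_3$ have the same law for all $u$, because the instances differ by a relabeling within $\mathcal P_2$.

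Define $Q$ by running the strategy with the true laws for these two session types and the following reference law on $\mathcal P_1\cup\mathcal P_2$. The hub starts from its true stationary marginal, which does not depend on $u$. From state $y$ it moves to a centered Gaussian state of variance $1+\theta^2\nu g(y)^2$. The other recorded coordinates are white Gaussian and independent of the hub.

The first sample of such a session has the same law under $P_u$ and $Q$. Indeed, the hub equals $\xi+D$, where its drift $D$ is independent of the current noise, and that noise is white on $\mathcal P_1\cup\mathcal P_2$. Also $|D|\le\theta|t+z|$, with $(t,z)$ taken from the preceding step. Thus $\|D\|_{\rm sg}\le C\theta/\delta\le C\delta$.

Now consider one transition within the session. Condition on all earlier states of the whole network and on the current noise in $\mathcal P_1\cup\mathcal P_2$. This includes the recorded history. The reference transition depends only on the recorded hub state, so by convexity the extra conditioning can only increase the expected divergence.

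Under this conditioning, (17) shows that $\tau$ has density $\varphi(\tau)[1+q(\tau)]$, where

$$q(\tau)=\int\psi(\xi,|\ell|)(e^\ell-1)\,\phi(w)\,dw,\qquad\int q\varphi=0.$$

The next hub state is $b\tau+\xi'$, with $b=\theta g(\xi+D)$. The fresh noise, including $\xi'$, is white on the recorded patches and independent of the past. So only the hub contributes to the divergence, and its reference transition corresponds to $q=0$.

We use Gebelein's inequality [15]: if $(U,V)$ is jointly Gaussian and $\mathbb E\,q(U)=0$, then

$$\mathbb E\big[\mathbb E[q(U)\mid V]^2\big]\le\operatorname{corr}(U,V)^2\,\mathbb E[q(U)^2].$$

Take $U\sim\varphi$ and $V=bU+\xi'$. The left side is the chi-squared divergence of the true transition from the reference one, which bounds their KL divergence. The squared correlation is at most $b^2\nu$.

Apply Jensen's inequality to $q$ and average over $(\xi,z,D)$. The pair $(\xi,z)$ has the same law under $f$ and $f_z$. The expected divergence of one transition is therefore at most

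$$\theta^2\,\mathbb E\big[g(\xi+D)^2\,\psi(\xi,|\ell|)^2\,\nu(e^\ell-1)^2\big],\tag{20}$$

where $(\xi,z,w,t)$ now has density $f_z$ and is independent of $D$.

Under $f_z$, the variables $\xi,z,w,\tau$ are independent Gaussians. Set $R=\tau^2/\nu+(w-z)^2/2$. Since $\delta\le1/5$,

$$|\ell|=\left|\frac{\tau(w-z)}{\nu}+\frac{(w-z)^2}{2\nu}\right|\le\Big(\frac1{\sqrt{2\nu}}+\frac1\nu\Big)R\le\delta R.$$

Consequently $\nu(e^\ell-1)^2\le R^2e^{2R/5}$, and (20) is at most $\kappa$.

By the chain rule, a session of length $T$ contributes at most $T\kappa$. Each session is a fresh copy whose type and length are chosen before it starts. A second use of the chain rule gives $\mathrm{KL}(P_u\|Q)\le n\kappa$. ∎

## Appendix D: Lower Bounds and Proof of Theorem 2

**Lemma 4.** *Under Assumption 1, there is a mask for which $\kappa\le C\theta^2/J(\delta)$.*

*Proof:* Let $z_*=\max\mathcal Z$, and let $c_0$ be the minimum of $\phi$ on $[z_*,z_*+1]$. With $s=\delta+4l/c_0$, define

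$$\psi(\xi,l)=\frac{\gamma(\max\{\Delta(\xi),s\})^{-2}}{Z(s)},\qquad Z(s)=\int\frac{\phi(y)\,dy}{\gamma(\max\{\Delta(y),s\})^2}.$$

Restricting the integral to $[z_*,z_*+1]$ gives $Z(s)\ge c_0J(s)$.

If $s\ge1$, then $\psi(\cdot,l)\equiv1$. If $s<1$, then (6) gives $\psi\le1/(c_0s)$, while $l<1$ and so $e^l-1\le2l\le c_0s/2$. Thus (16) holds.

Since $s\ge\delta$, we have $\Delta(\xi+D)\le(1+|D|/\delta)\max\{\Delta(\xi),s\}$. By (5) and then (6),

$$\int g(\xi+D)^2\psi(\xi,l)^2\phi(\xi)\,d\xi\le\frac{L^2(1+|D|/\delta)^{2\alpha}}{Z(s)}\le\frac{L^4(1+|D|/\delta)^{2\alpha}(s/\delta)^{2\alpha}}{c_0J(\delta)}.$$

For $l=|\ell|$ we have $s/\delta\le1+4R/c_0$. Substituting in (19),

$$\kappa\le\frac{L^4\theta^2}{c_0J(\delta)}\;\mathbb E\big[(1+|D|/\delta)^{2\alpha}\big]\;\mathbb E\big[(1+4R/c_0)^{2\alpha}R^2e^{2R/5}\big].$$

The first expectation is bounded because $\|D\|_{\rm sg}\le C\delta$. The second is finite because $R$ has density $\frac12e^{-R/2}$. ∎

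**Lower bounds in Theorem 1.** Take $\delta=d^{-1/2}$ and $\theta=\varepsilon/2\le\delta^2$. Let $\mathsf e$ equal $d^{-1/2}$ on $d$ nodes of $\mathcal P_3$ and zero elsewhere. The row (15) has $d+1$ entries equal to $\varepsilon/2$, so each instance belongs to $\mathcal A(d,\varepsilon)$.

By Fano's inequality [16] and Lemma 3, any rule identifies a uniformly chosen $u$ with probability at most $(n\kappa+\log2)/\log|\mathcal P_2|$. Here $|\mathcal P_2|\ge N/3$ and $N\ge75$. Success with probability $3/4$ therefore requires

$$n\kappa\ge\tfrac34\log(N/3)-\log2\ge\tfrac14\log N.\tag{21}$$

Lemma 4 gives $n_{\rm patch}\ge cJ(d^{-1/2})\varepsilon^{-2}\log N$.

For full observation, use white Gaussian noise and a single edge of weight $\varepsilon$ from an unknown node $u\ne1$ to node $1$. The first sample of a session has the same law for all $u$. Each later sample has expected conditional divergence at most $\varepsilon^2/2$ from a white Gaussian vector. Fano's inequality gives $n_{\rm full}\ge c\varepsilon^{-2}\log N$. ∎

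**Proof of Theorem 2.** Since $N\ge4$, the patch $\mathcal P_2$ contains two nodes $u$ and $u'$. Take $\mathsf e$ to be a basis vector. The entry $a_{1u}$ equals $\theta$ in instance $u$ and zero in instance $u'$.

Write $H(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. The inequality $H^2\le\mathrm{KL}$, the triangle inequality through $Q$, and Lemmas 3 and 4 give

$$H(P_u,P_{u'})\le C\theta\sqrt{n/J(\delta)}.\tag{22}$$

For (a), choose $\theta=r\delta/2$. Then $\theta\le\delta^2$ and $\|a_1\|_2\le\|a_1\|_1\le r\le\rho$. We may assume that $\mathsf{std}$ is finite. The bias is at most $\theta/4$, so the two means of $\widehat a_{1u}$ differ by at least $\theta/2$. In both instances, the second moment of $\widehat a_{1u}-\theta/2$ is at most $(\mathsf{std}+\theta)^2$. By Cauchy–Schwarz,

$$\frac\theta2\le\int\Big(\widehat a_{1u}-\frac\theta2\Big)(dP_u-dP_{u'})\le2(\mathsf{std}+\theta)\,H(P_u,P_{u'}).$$

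Together with (22), this proves (10).

For (b), suppose first that $J(0)<\infty$. Replace $K$ by $\max\{K,N\}$, which preserves Assumption 2. Apply Proposition 1 to every row, with $\mathcal T$ equal to all nodes, $r=1$, $m=\lfloor n/9\rfloor$ and $\delta=m^{-1/2}$. For large $n$, the error is $O(n^{-1/2})$ with probability at least $1-N^{-2}$.

Suppose instead that $J(0)=\infty$. Given $M>0$, take $\theta=3M/\sqrt n$ and $\delta=\sqrt\theta$. For large $n$ these values satisfy the conditions of Appendix C. By (22) and monotone convergence,

$$H(P_u,P_{u'})\le CM/\sqrt{J(\delta)}\longrightarrow0.$$

An estimator with the stated accuracy would force the total variation distance, and hence $H$, to be at least $1/2$. This is a contradiction. ∎

**Lower bound in Proposition 2.** Take $\delta$, $\theta$ and $\mathsf e$ as in the proof of Theorem 1. Let $p_\eta=\mathbb P[|\xi|\le\eta/2]$ for standard normal $\xi$, and let $l_\eta=\log(1+p_\eta/2)$. Define

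$$\psi(\xi,l)=\begin{cases}\mathbb I(|\xi|\le\eta/2)/p_\eta,&l\le l_\eta,\\1,&l>l_\eta.\end{cases}$$

This is a mask. The integrand in (19) vanishes unless $|D|>\eta/2$ or $\delta R>l_\eta$. Hence

$$\kappa\le\frac{\theta^2}{p_\eta^2}\,\mathbb E\Big[R^2e^{2R/5}\big(\mathbb I(|D|>\eta/2)+\mathbb I(R>l_\eta/\delta)\big)\Big]\le C\theta^2\big(e^{-c/\delta^2}+e^{-c/\delta}\big).$$

Thus $\kappa\le C\varepsilon^2e^{-c\sqrt d}$, and (21) completes the proof. ∎
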